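# Learning Utilities from Demonstrations: An Elementary Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazzati and Metelli (2025a) proved that the utility functions compatible with a risk-sensitive expert can be recognized from finitely many samples. Their proof takes fourteen lemmas and relies on $(i)$ a variance analysis of the estimated value functions, and $(ii)$ transport distances and covering arguments for the estimated return distribution. In this paper, we prove the same theorem, for the same algorithm, with three short lemmas. We replace $(i)$ with one application of Hölder's inequality, which shows that the exponential moments of the estimated optimal value obey a Bellman inequality in the *true* environment. We replace $(ii)$ with a convexity argument. Our bounds have explicit constants and are never worse in order than the original ones. For arbitrary sets of utilities, the number of demonstrations drops from $\epsilon^{-4}$ to $\epsilon^{-2}$, up to logarithms. We conclude by deriving their guarantee for utility extraction from the same lemmas.

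## 1. Introduction

Agents that act under uncertainty often care about the whole distribution of their return. A classical way to describe such an agent is through a *utility* function, whose expectation the agent maximizes. *Utility Learning* (UL), introduced by Lazzati and Metelli (2025a), asks which utilities explain the behavior that an expert demonstrates in one or more Markov Decision Processes (MDPs).

The main theorem of that work concerns CATY-UL, an algorithm that decides whether a given utility makes the expert nearly optimal. It bounds the number of demonstrations and of simulator queries that suffice for classifying either one utility or many. The hardest part is the $H^4$ dependence on the horizon for one utility. It takes eight of the fourteen lemmas, which adapt the variance analysis of Azar et al. (2013).

**Contributions.** We show that the theorem can be proved without estimating any variance. Specifically:

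- We prove a Hoeffding-type inequality for the optimal value of an estimated MDP, with no dependence on the number of states (Section 3.2).
- We prove the guarantee for CATY-UL, for both one and many utilities, in a somewhat stronger form (Section 3.3).
- We deduce the guarantee for TRACTOR-UL, the companion algorithm that outputs a compatible utility (Section 3.4).

Appendix A contains the complete proofs. Beyond elementary probability, they use only backward induction and the inequalities of Hölder and Hoeffding, all stated in Section 2.

## 2. Preliminaries

**Notation.** We write $[N]:=\{1,\dots,N\}$, and $\operatorname{conv}\mathcal F$ for the convex hull of $\mathcal F$. For a random variable $Y\ge0$, we set $\|Y\|_{L^n}:=\mathbb E[Y^n]^{1/n}$. Logarithms are natural.

**Markov Decision Processes (MDPs).** An MDP $(\mathcal S,\mathcal A,H,s_0,p,r)$ has $S$ states, $A$ actions, horizon $H$, initial state $s_0$, transition probabilities $p_h(\cdot|s,a)$, and deterministic rewards $r_h(s,a)\in[0,1]$. A policy $\pi$ may depend on the entire state-action history. We write $\mathbb E_{p,\pi}$ for the expectation over its trajectory, whose law does not involve $r$. The return is $G:=\sum_{h=1}^H r_h(s_h,a_h)$.

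**Utilities.** Let $\mathfrak U_L$ be the set of non-decreasing $L$-Lipschitz functions $U:[0,H]\to[0,H]$ with $U(0)=0$ and $U(H)=H$. It contains the strictly increasing $L$-Lipschitz utilities of Lazzati and Metelli (2025a). It is empty for $L<1$, so we assume $L\ge1$. We define
$$J^\pi(U):=\mathbb E_{p,\pi}[U(G)],\qquad J^*(U):=\max_\pi J^\pi(U).$$

**Discretization.** Given $\epsilon_0\in(0,1)$, let $\mathcal Y_h$ be the set of multiples of $\epsilon_0$ in $[0,h-1]$. Let $\mathcal Y:=\mathcal Y_{H+1}=\{y_1<\dots<y_d\}$, so that $d=\lfloor H/\epsilon_0\rfloor+1$. As in Wu and Xu (2023), we round each reward to a nearest point $\bar r_h(s,a)\in\mathcal Y_2$, and we call $\bar G\in\mathcal Y$ the return under $\bar r$. Note that $|G-\bar G|\le H\epsilon_0$ on every trajectory.

For $U\in\mathfrak U_L$, let $\widetilde U$ be the function that agrees with $U$ on $\mathcal Y$, is linear between consecutive grid points, and is constant on $[y_d,H]$. Each value $\widetilde U(g)$ is an average of values of $U$ at points within $\epsilon_0$ of $g$. Hence $\|\widetilde U-U\|_\infty\le L\epsilon_0$.

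**Enlarged state space.** Following Bäuerle and Rieder (2014), we append the cumulative reward to the state. The states at stage $h$ become pairs $x=(s,y)\in\mathcal S\times\mathcal Y_h$, starting from $x_0:=(s_0,0)$. Action $a$ has the transition operator
$$(P_h^aW)(s,y):=\sum_{s'\in\mathcal S}p_h(s'|s,a)\,W\big(s',\,y+\bar r_h(s,a)\big).$$
Since $y$ is a function of the history, enlarging the state does not change the set of policies. Thus, backward induction (Puterman, 1994, Chapter 4) gives, for *every* $f:\mathcal Y\to\mathbb R$,
$$W_{H+1}(s,y)=f(y),\quad W_h=\max_aP_h^aW_{h+1}\ \ \forall h\in[H]\quad\Longrightarrow\quad W_1(x_0)=\max_\pi\mathbb E_{p,\pi}[f(\bar G)],\tag{1}$$
and a greedy policy attains the maximum. Applying this to $-f$ gives the same statement with minima.

**Inequalities.** *Hölder's inequality* states that $\mathbb E[\prod_{j=1}^nY_j]\le\prod_{j=1}^n\|Y_j\|_{L^n}$ for any non-negative $Y_1,\dots,Y_n$, however dependent. *Hoeffding's lemma* (Hoeffding, 1963) states that any random variable $Y\in[0,H]$ satisfies
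$$\mathbb E[e^{\lambda Y}]\le e^{\lambda\mathbb E[Y]+\lambda^2H^2/8}\qquad\forall\lambda\in\mathbb R.\tag{2}$$
Finally, if $X_1,\dots,X_m$ are i.i.d., $\mathcal F$ is a finite set of $[0,H]$-valued functions, and $\xi>0$, then
$$\mathbb P\Big(\exists f\in\operatorname{conv}\mathcal F:\ \Big|\frac1m\sum_{j=1}^mf(X_j)-\mathbb E[f(X_1)]\Big|>\xi\Big)\le2|\mathcal F|\,e^{-2m\xi^2/H^2}.\tag{3}$$
This is Hoeffding's inequality with a union bound over $\mathcal F$. The convex hull comes for free, because the absolute deviation is convex in $f$.

## 3. Utility Learning with a Generative Model

In this section, we recall the setting and the algorithms of Lazzati and Metelli (2025a, Section 5), and we state our results.

### 3.1. Problem Setting

There are $N$ MDPs with a common horizon $H$, of which only the transition models are unknown. We mark the quantities of environment $i$ with a superscript, which we omit for $S$ and $A$. In environment $i$, the learner has two sources of data:

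- It receives $\tau^{E,i}$ independent trajectories of the expert's policy $\pi^{E,i}$.
- It has a budget of $\tau^i$ independent queries to a generative model. It draws $n^i:=\lfloor\tau^i/(SAH)\rfloor$ next states from each triple $(s,a,h)$, and forms the empirical transition model $\widehat p^{\,i}$.

The total *(non)compatibility* of a utility is
$$\mathcal C(U):=\sum_{i\in[N]}\big(J^{*,i}(U)-J^{\pi^{E,i}}(U)\big).$$
Given a threshold $\Delta\ge0$, the goal is to decide whether $U$ belongs to $\mathcal U_\Delta:=\{U:\mathcal C(U)\le\Delta\}$.

### 3.2. The Challenge and Our Solution

Fix an environment and a utility $U$. Let $V_h$ be the solution of the recursion in Eq. (1) with $f=U$. Let $\widehat P_h^a$ and $\widehat V_h$ be the analogues of $P_h^a$ and $V_h$ under $\widehat p$. The main task is to compare $\widehat V_1(x_0)$ with $V_1(x_0)$.

**Dependence on the horizon.** Applying Hoeffding's inequality at every stage gives $H$ errors of order $H/\sqrt n$. Their sum exceeds the required $\sqrt{H^3/n}$ by a factor $\sqrt H$. The usual remedy is to apply Bernstein's inequality, transfer the resulting variances between the true and the estimated model, and sum them with the law of total variance.

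**Concentrating only once.** We propagate the exponential moment $Z_h(x):=\|e^{\lambda\widehat V_h(x)}\|_{L^n}$ instead. For $\lambda>0$, Hölder's inequality gives
$$Z_h\le A^{1/n}\max_aP_h^aZ_{h+1}.$$
Up to the factor $A^{1/n}$, this is the recursion in Eq. (1) for the *true* model. It therefore suffices to apply Hoeffding's lemma once, to the utility at the end of the episode. The outcome (Lemma A.2) is
$$\mathbb P\big(|\widehat V_1(x_0)-V_1(x_0)|>\xi\big)\le2A^He^{-2n\xi^2/H^2}.$$
Intuitively, optimizing over all policies costs no more than a union bound over the $A^H$ action sequences.

### 3.3. CATY-UL

In each environment, CATY-UL estimates the expert's return distribution by a distribution $\widehat\eta^E$ on $\mathcal Y$, using the categorical projection of Rowland et al. (2018). Each observed return $G_j$ has mass $1/\tau^E$. This mass is split between the two adjacent grid points so as to preserve its mean, or is moved to $y_d$ if $G_j>y_d$. The algorithm then computes
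$$\widehat J^E(U):=\sum_{y\in\mathcal Y}\widehat\eta^E(y)U(y)=\frac1{\tau^E}\sum_{j=1}^{\tau^E}\widetilde U(G_j),\qquad\widehat J^*(U):=\widehat V_1(x_0).$$
It accepts $U$ if and only if $\widehat{\mathcal C}(U):=\sum_{i\in[N]}\big(\widehat J^{*,i}(U)-\widehat J^{E,i}(U)\big)\le\Delta$.

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1)$, $\mathcal U\subseteq\mathfrak U_L$, and $0<\epsilon_0\le\epsilon/(6NHL)$. Set $\kappa:=9N^2H^2/(2\epsilon^2)$. Suppose that either $|\mathcal U|=1$ and, for all $i\in[N]$,*
$$\tau^{E,i}\ge\kappa\log\frac{4N}\delta,\qquad n^i\ge\kappa\Big(H\log A+\log\frac{4N}\delta\Big),\tag{4}$$
*or $\mathcal U$ is arbitrary and, for all $i\in[N]$,*
$$\tau^{E,i}\ge\kappa\log\frac{4Nd}\delta,\qquad n^i\ge\kappa H^2\Big(S+\log\frac{4SAHN}\delta\Big).\tag{5}$$
*Then, with probability at least $1-\delta$, we have $|\widehat{\mathcal C}(U)-\mathcal C(U)|\le\epsilon$ for all $U\in\mathcal U$. On this event, for every $\Delta\ge0$, CATY-UL accepts each $U\in\mathcal U$ inside $\mathcal U_{\Delta-\epsilon}$ and rejects each $U\in\mathcal U$ outside $\mathcal U_{\Delta+\epsilon}$.*

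This contains the theorem of Lazzati and Metelli (2025a, Section 5.3). Their choice $\epsilon_0=\epsilon^2/(72HL^2N^2)$ is admissible because $\epsilon<1\le L$, and it gives $d\le73H^2L^2N^2/\epsilon^2$. With this choice and $\tau^i=SAHn^i$, the sufficient sample sizes compare as follows, up to constants.

| | Original | Theorem 3.1 |
|---|---|---|
| One utility, $\tau^{E,i}$ | $\frac{N^2H^2}{\epsilon^2}\log\frac N\delta$ | same |
| One utility, $\tau^i$ | $\frac{N^2SAH^4}{\epsilon^2}\log\frac{SAHNL}{\delta\epsilon}$ | $\frac{N^2SAH^3}{\epsilon^2}\big(H\log A+\log\frac N\delta\big)$ |
| Many utilities, $\tau^{E,i}$ | $\frac{N^4H^4L^2}{\epsilon^4}\log\frac{HNL}{\delta\epsilon}$ | $\frac{N^2H^2}{\epsilon^2}\log\frac{HNL}{\delta\epsilon}$ |
| Many utilities, $\tau^i$ | $\frac{N^2SAH^5}{\epsilon^2}\big(S+\log\frac{SAHN}\delta\big)$ | same |

The original bounds are stated up to further logarithmic factors, which we do not need.

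### 3.4. TRACTOR-UL

Let $\mathcal K\subset\mathbb R^d$ be the set of restrictions to $\mathcal Y$ of the utilities in $\mathfrak U_L$. It is the polytope defined by $u(y_1)=0$, by $0\le u(y_{k+1})-u(y_k)\le L\epsilon_0$ for $k<d$, and by $0\le H-u(y_d)\le L(H-y_d)$. Let $\Pi_{\mathcal K}$ be the exact Euclidean projection onto it.

TRACTOR-UL starts from some $u_0\in\mathcal K$. At iteration $t$, in each environment $i$, it computes an optimal policy for $u_t$ in the model $(\widehat p^{\,i},\bar r^i)$. It simulates this policy $K$ times in that model, and records the empirical distribution $\widehat\eta^i_t$ of the returns. Then, it updates
$$u_{t+1}:=\Pi_{\mathcal K}(u_t-\alpha g_t),\qquad g_t:=\sum_{i\in[N]}\big(\widehat\eta_t^i-\widehat\eta^{E,i}\big).$$
Its output is $\widehat u:=\frac1T\sum_{t=0}^{T-1}u_t$.

**Theorem 3.2.** *Take $\epsilon,\delta,\epsilon_0,\kappa$ as in Theorem 3.1, and assume Eq. (5). Suppose that some $U^E\in\mathfrak U_L$ makes every $\pi^{E,i}$ optimal. Let $u_0\in\mathcal K$ be arbitrary, and let*
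$$T\ge8\kappa d,\qquad K\ge\kappa\log\frac{2dNT}\delta,\qquad\alpha=\frac H{2N}\sqrt{\frac dT}.$$
*Then, with probability at least $1-2\delta$, every $U\in\mathfrak U_L$ that agrees with $\widehat u$ on $\mathcal Y$ satisfies $\mathcal C(U)\le3\epsilon$.*

Replacing $(\epsilon,\delta)$ with $(\epsilon/3,\delta/2)$ gives the guarantee of Lazzati and Metelli (2025a, Section 5.4). With the largest admissible $\epsilon_0$, it suffices to run $\mathcal O(N^3H^4L/\epsilon^3)$ iterations, against their $\mathcal O(N^4H^4L^2/\epsilon^4)$.

## 4. Related Work

**Utility learning.** The problem, the two algorithms, and the split of the error into an expert term and a planning term are due to Lazzati and Metelli (2025a). Their later work on imitation (Lazzati and Metelli, 2025b) already matches the expert's return distribution in Wasserstein distance at the rate $H^2/\epsilon^2$ when the dynamics are known. Accordingly, we claim no new idea in Lemma A.1, which is the classical uniform estimation of a distribution function on a grid.

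**Analyses based on variances.** The standard route to the sharp dependence on the horizon is that of Azar et al. (2013). Chávez and Li (2026) obtain bounds of order $SAH^4/\epsilon^2$, times a squared Lipschitz constant, for a class of risk measures that includes expected utilities. Their analysis of policy evaluation combines Freedman's inequality, the law of total variance, and a net over the cumulative reward. Zurek and Chen (2026) simplify and sharpen the analysis of discounted MDPs, again starting from Bernstein-type inequalities. These works also cover the learned policy. Lemma A.2 concerns only the optimal value and needs independent samples at different stages, which is the situation of CATY-UL.

**Analyses without variances.** The closest argument we know is that of Kalyanakrishnan et al. (2025). They prove a Hoeffding bound for each fixed policy in the estimated MDP, and then take a union bound over policies. On the enlarged state space, that union bound would cost $SdH\log A$ in place of our $H\log A$, which is too much for Theorem 3.1. Bounds that do not depend on the number of states go back to the sparse sampling algorithm of Kearns et al. (2002).

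**Techniques.** Controlling exponential moments of dependent sums by convexity or by Hölder's inequality is an idea of Hoeffding (1963, Section 5) and Janson (2004). Bounding a maximum by a sum of exponentials is standard (Boucheron et al., 2013), and the multiplicative Bellman recursion is that of Howard and Matheson (1972). Our contribution in Lemma A.2 is to interleave these steps stage by stage, which we have not seen done elsewhere. Lemma A.3 is the simulation argument of Kearns and Singh (2002), with the union bound over subsets of Weissman et al. (2003). The proof of Theorem 3.2 uses the regret computation of Zinkevich (2003). Like the original proof, it follows the scheme of Syed and Schapire (2007) and Schlaginhaufen and Kamgarpour (2024).

## 5. Conclusion

We gave an elementary proof of the finite-sample guarantees for utility learning. Its central step is a Bellman inequality for exponential moments, which removes both the variance analysis and the union bound over enlarged states. We leave open whether the same step can handle stationary models, where samples are shared across stages.

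## A. Proofs for Section 3

We prove Theorem 3.1 in Appendix A.1 and Theorem 3.2 in Appendix A.2. Throughout, we set $\xi:=\epsilon/(3N)$, so that $\kappa=H^2/(2\xi^2)$.

### A.1. Analysis of CATY-UL

**Proof of Theorem 3.1.** Fix an environment and drop its index. The bounds $|G-\bar G|\le H\epsilon_0$ and $\|\widetilde U-U\|_\infty\le L\epsilon_0$ from Section 2, together with Eq. (1), give for every $U\in\mathfrak U_L$
$$|V_1(x_0)-J^*(U)|\le HL\epsilon_0,\qquad\big|\mathbb E_{p,\pi^E}[\widetilde U(G)]-J^{\pi^E}(U)\big|\le L\epsilon_0.$$
These two errors sum to at most $2HL\epsilon_0\le\xi$. Therefore, this environment contributes to $|\widehat{\mathcal C}(U)-\mathcal C(U)|$ at most
$$\xi+\big|\widehat J^E(U)-\mathbb E_{p,\pi^E}[\widetilde U(G)]\big|+\big|\widehat V_1(x_0)-V_1(x_0)\big|.$$
Each of the last two terms exceeds $\xi$ for some $U\in\mathcal U$ with probability at most $\delta/(2N)$. Under Eq. (4), this follows from Lemmas A.1$(i)$ and A.2 below. Under Eq. (5), it follows from Lemmas A.1$(ii)$ and A.3.

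By a union bound over the environments, with probability at least $1-\delta$, we have $|\widehat{\mathcal C}(U)-\mathcal C(U)|\le3N\xi=\epsilon$ for all $U\in\mathcal U$. On this event, $\mathcal C(U)\le\Delta-\epsilon$ implies $\widehat{\mathcal C}(U)\le\Delta$, and $\mathcal C(U)>\Delta+\epsilon$ implies $\widehat{\mathcal C}(U)>\Delta$. $\square$

#### A.1.1. A Lemma on the Expert's Returns

**Lemma A.1.** *Let $G_1,\dots,G_m$ be i.i.d. in $[0,H]$. The inequality*
$$\Big|\frac1m\sum_{j=1}^m\widetilde U(G_j)-\mathbb E[\widetilde U(G_1)]\Big|\le\xi$$
*holds $(i)$ for a fixed $U\in\mathfrak U_L$ with probability at least $1-2e^{-m/\kappa}$, and $(ii)$ for all $U\in\mathfrak U_L$ simultaneously with probability at least $1-2de^{-m/\kappa}$.*

*Proof.* For $(i)$, apply Eq. (3) with $\mathcal F=\{\widetilde U\}$. For $(ii)$, let $\rho_k$ be the ramp that equals $0$ up to $y_k$, equals $H$ from $y_{k+1}$ on, and is linear in between. Since $U(0)=0$,
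$$\widetilde U=\sum_{k=1}^{d-1}\frac{U(y_{k+1})-U(y_k)}H\,\rho_k.$$
The coefficients are non-negative and sum to at most $1$. So Eq. (3) applies with $\mathcal F=\{0,\rho_1,\dots,\rho_{d-1}\}$. $\square$

#### A.1.2. A Lemma on the Optimal Value for One Utility

**Lemma A.2.** *For a fixed $U\in\mathfrak U_L$, we have $|\widehat V_1(x_0)-V_1(x_0)|\le\xi$ with probability at least $1-2A^He^{-n/\kappa}$.*

*Proof.* Fix $\lambda\ne0$, and define the deterministic functions $Z_h(x):=\|e^{\lambda\widehat V_h(x)}\|_{L^n}$. In particular, $Z_{H+1}(s,y)=e^{\lambda U(y)}$.

Fix $h$, $x=(s,y)$, and $a$. Let $s'_1,\dots,s'_n$ be the samples drawn at $(s,a,h)$, and set $X_j:=(s_j',\,y+\bar r_h(s,a))$. The $X_j$ are i.i.d. They are also independent of the function $\widehat V_{h+1}$, which uses only the samples of later stages. We can write
$$\mathbb E\Big[e^{n\lambda(\widehat P_h^a\widehat V_{h+1})(x)}\Big]\overset{(a)}=\mathbb E\Big[\prod_{j=1}^ne^{\lambda\widehat V_{h+1}(X_j)}\Big]\overset{(b)}\le\mathbb E\Big[\prod_{j=1}^nZ_{h+1}(X_j)\Big]\overset{(c)}=\big((P_h^aZ_{h+1})(x)\big)^n,$$
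where at (a) we use the definition of $\widehat p$, at (b) we apply Hölder's inequality conditionally on $X_1,\dots,X_n$, and at (c) we use that the $X_j$ are i.i.d.

Recall that $\widehat V_h=\max_a\widehat P_h^a\widehat V_{h+1}$. If $\lambda>0$, then $e^{n\lambda\widehat V_h(x)}$ is at most the sum of the $A$ variables $e^{n\lambda(\widehat P_h^a\widehat V_{h+1})(x)}$. If $\lambda<0$, it is at most each of them. Taking expectations and $n$-th roots,
$$Z_h\le A^{1/n}\max_aP_h^aZ_{h+1}\quad\text{if }\lambda>0,\qquad\quad Z_h\le\min_aP_h^aZ_{h+1}\quad\text{if }\lambda<0.$$
Both right-hand sides are monotone and positively homogeneous in $Z_{h+1}$. Hence, iterating over $h$ and using Eq. (1) with $f=e^{\lambda U}$,
$$Z_1(x_0)\le\begin{cases}A^{H/n}\max_\pi\mathbb E_{p,\pi}\big[e^{\lambda U(\bar G)}\big]&\text{if }\lambda>0,\\[2pt]\min_\pi\mathbb E_{p,\pi}\big[e^{\lambda U(\bar G)}\big]&\text{if }\lambda<0.\end{cases}$$
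Now apply Eq. (2) to $U(\bar G)\in[0,H]$, and recall that $\max_\pi\mathbb E_{p,\pi}[U(\bar G)]=V_1(x_0)$. In both cases, we get $Z_1(x_0)\le A^{H/n}e^{\lambda V_1(x_0)+\lambda^2H^2/8}$, that is,
$$\mathbb E\Big[e^{n\lambda(\widehat V_1(x_0)-V_1(x_0))}\Big]\le A^He^{n\lambda^2H^2/8}.$$
Markov's inequality with $\lambda=\pm4\xi/H^2$ bounds each tail by $A^He^{-2n\xi^2/H^2}=A^He^{-n/\kappa}$. $\square$

#### A.1.3. A Lemma on the Optimal Value for All Utilities

**Lemma A.3.** *With probability at least $1-2^{S+1}SAH\,e^{-n/(\kappa H^2)}$, we have $|\widehat V_1(x_0)-V_1(x_0)|\le\xi$ for all $U\in\mathfrak U_L$.*

*Proof.* At each triple $(s,a,h)$, apply Eq. (3) with accuracy $\xi/H$ and $\mathcal F=\{0,H\}^{\mathcal S}$, whose convex hull is $[0,H]^{\mathcal S}$. By a union bound, with the stated probability, $\|(\widehat P_h^a-P_h^a)W\|_\infty\le\xi/H$ for all $h$, all $a$, and all $[0,H]$-valued $W$. On this event, for every $U$,
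$$\|\widehat V_h-V_h\|_\infty\le\max_a\big\|\widehat P_h^a(\widehat V_{h+1}-V_{h+1})+(\widehat P_h^a-P_h^a)V_{h+1}\big\|_\infty\le\|\widehat V_{h+1}-V_{h+1}\|_\infty+\frac\xi H.$$
Since $\widehat V_{H+1}=V_{H+1}$, summing over $h\in[H]$ proves the claim. $\square$

### A.2. Analysis of TRACTOR-UL

**Proof of Theorem 3.2.** The estimate $\widehat{\mathcal C}(U)$ depends only on the restriction of $U$ to $\mathcal Y$, so we regard $\widehat{\mathcal C}$ as a function on $\mathcal K$. By Eq. (1) for the models $\widehat p^{\,i}$, it is a maximum of linear functions, one for each choice of $N$ policies. In particular, it is convex.

Let $\eta_t^i$ be the distribution from which the $K$ returns are drawn at iteration $t$ in environment $i$, and set $\gamma_t:=\sum_i(\eta_t^i-\widehat\eta^{E,i})$. Let $u^E\in\mathcal K$ be the restriction of $U^E$. Since the simulated policies are optimal for $u_t$,
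$$\widehat{\mathcal C}(u_t)=\gamma_t^\top u_t,\qquad\widehat{\mathcal C}(u^E)\ge\gamma_t^\top u^E.\tag{6}$$

We work on the intersection of two events, each of probability at least $1-\delta$:

- By Theorem 3.1, $|\widehat{\mathcal C}-\mathcal C|\le\epsilon$ on $\mathfrak U_L$.
- For all $t<T$ and $u\in\mathcal K$, $|(g_t-\gamma_t)^\top u|\le N\xi=\epsilon/3$. To see this, apply Lemma A.1$(ii)$, conditionally on the past, to each of the $NT$ batches of simulated returns. These returns lie in $\mathcal Y$, where $\widetilde U=U$.

Projecting onto $\mathcal K$ does not increase the distance to $u^E$, and $\|g_t\|_2\le2N$. Therefore,
$$\|u_{t+1}-u^E\|_2^2\le\|u_t-u^E\|_2^2-2\alpha\,g_t^\top(u_t-u^E)+4\alpha^2N^2.\tag{7}$$
We can now write
$$\begin{aligned}\widehat{\mathcal C}(\widehat u)-\widehat{\mathcal C}(u^E)&\overset{(a)}\le\frac1T\sum_{t=0}^{T-1}\gamma_t^\top(u_t-u^E)\overset{(b)}\le\frac1T\sum_{t=0}^{T-1}g_t^\top(u_t-u^E)+\frac{2\epsilon}3\\&\overset{(c)}\le\frac{H^2d}{2\alpha T}+2\alpha N^2+\frac{2\epsilon}3=2NH\sqrt{\frac dT}+\frac{2\epsilon}3\overset{(d)}\le\epsilon,\end{aligned}$$
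where at (a) we use convexity and Eq. (6), at (b) we use the second event, at (c) we telescope Eq. (7) with $\|u_0-u^E\|_2^2\le H^2d$, and at (d) we use $T\ge8\kappa d=36N^2H^2d/\epsilon^2$.

Finally, $\mathcal C(U^E)=0$ by assumption. By the first event, every $U\in\mathfrak U_L$ that agrees with $\widehat u$ on $\mathcal Y$ satisfies
$$\mathcal C(U)\le\widehat{\mathcal C}(\widehat u)+\epsilon\le\widehat{\mathcal C}(u^E)+2\epsilon\le\mathcal C(U^E)+3\epsilon=3\epsilon.\qquad\square$$
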